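# Logarithmic Nash regret with function approximation: Symmetric linear Markov games and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how much a learner must lose in an unknown zero-sum Markov game against an adaptive opponent who knows the game. Existing worst-case guarantees grow as $\sqrt K$ in the number of episodes $K$. We show that the loss is only polylogarithmic when the game is symmetric, as every game becomes once a coin decides who takes which side. For linear Markov games with $d$ features and horizon $H$, we give a polynomial-time algorithm with Nash regret $O(d^3H^3\log^4(2dHK))$, independent of the number of states and of any gap. It replaces optimism with a feature-level balancing argument that resembles a change of measure from multi-agent imitation learning. For arbitrary finite model classes, we obtain regret independent of $K$. Finally, we prove a logarithmic lower bound, which is tight for $H=1$, and derive a $1/K$ rate, up to logarithms, for reinforcement learning with demonstrations.

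## 1 Introduction

A long line of work studies how to play an unknown zero-sum game against an opponent that the learner does not control (Brafman & Tennenholtz, 2002; Xie et al., 2020; O'Donoghue et al., 2021; Jin et al., 2022). The usual criterion is the *Nash regret*, the amount by which the learner's total payoff falls short of the value of the game. Optimistic algorithms achieve order $\sqrt K$. This is optimal over all games, because bandit problems are a special case. Maiti et al. (2023) asked whether polylogarithmic Nash regret is possible on individual games, and under bandit feedback they obtained it for $2\times2$ matrices, with instance-dependent constants. Ito et al. (2026) treat larger games, but compete only with the pure-strategy maximin value. In *symmetric* games the learner can also imitate its opponent, which gives the rate $\sqrt K$ without looking at payoffs at all (Feldman et al., 2010; Ablin & Cohen, 2025). To our knowledge, it has remained open whether a learner that does see its payoffs can beat $\sqrt K$ on this class, even for matrix games. We show that it can, also in Markov games with large state spaces.

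To explain how, we recall where $\sqrt K$ comes from under linear function approximation. If a value estimate has error vector $u$ and the learner visits features $\psi^1,\dots,\psi^K$, the accumulated error is $\sum_k\langle\psi^k,u\rangle$. Optimism pays for each term separately, at the price $\|\psi^k\|_{\Lambda^{-1}}\|u\|_\Lambda$, where $\Lambda$ is the data covariance. In their study of multi-agent imitation, Viano et al. (2026) use that only the norm of the *expected* feature vector matters. They make this norm small by running value iteration on a synthetic reward. In our problem the corresponding quantity is $\|\sum_k\psi^k\|_{\Lambda^{-1}}$, and symmetry lets the learner make the terms of this sum cancel, whatever the opponent does. The difficulty is that a synthetic reward changes the value functions, and hence the very error $u$ that it should cancel. Appendix B discusses related work further.

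Our contributions are the following. **(1)** For any finite class of symmetric models, we bound the Nash regret independently of $K$, with no assumption on rank, coverage or gaps. **(2)** For symmetric linear Markov games, we give an efficient algorithm with polylogarithmic Nash regret and no dependence on the number of states. This is our main result. **(3)** We show that logarithmic growth is necessary, so that the minimax regret of one-step symmetric linear games is $\Theta(d\log K)$ for $K\ge d^2$.

## 2 Preliminaries

**Zero-sum Markov games.** A Markov game (MG) has a finite state space $\mathcal X$, a finite action set $\mathcal A$ for each player, a horizon $H$ and an initial distribution $\nu_1$. We write $z=(x,a,b)$, where $a$ is the learner's action and $b$ is the opponent's. At step $h$, the learner receives a random reward in $[-1,1]$ with mean $r_h(z)$, and the next state is drawn from $P_h(\cdot|z)$. We set $P_hV(z)=\sum_{x'}P_h(x'|z)V(x')$. For a function $Q$ of $z$, let

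$$\operatorname{val}Q(x)=\max_{p\in\Delta_{\mathcal A}}\min_{b}\sum_a p(a)Q(x,a,b).$$

We call a maximizer a maximin strategy. The map $\operatorname{val}$ is 1-Lipschitz in the supremum norm.

**Symmetric games.** A game is symmetric if every position has a mirror image in which the two players are exchanged.

**Assumption 2.1 (Symmetry).** There is a known involution $\sigma$ of $\mathcal X$ such that, writing $\sigma(x,a,b)=(\sigma x,b,a)$, we have $\nu_1(\sigma x)=\nu_1(x)$ and

$$r_h(\sigma z)=-r_h(z),\qquad P_h(\sigma x'|\sigma z)=P_h(x'|z). \tag{1}$$

A function $f$ of $x$ or of $z$ is *odd* if $f\circ\sigma=-f$. By (1), $P_hV$ is odd whenever $V$ is odd. By the minimax theorem, $\operatorname{val}Q$ is odd whenever $Q$ is odd. Backward induction then shows that the game has value zero under $\nu_1$, although individual states may be winning or losing.

### 2.1 Linear Markov games

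We use the linear model of Xie et al. (2020).

**Assumption 2.2 (Linear MGs).** There is a known map $\varphi$ into $\mathbb R^d$ with $\|\varphi(z)\|_2\le1$ such that $r_h(z)=\varphi(z)^\top w_h$ and $P_h(x'|z)=\varphi(z)^\top M_h(x')$. The unknown parameters satisfy $\|w_h\|_2\le\sqrt d$ and $\|M_hV\|_2\le\sqrt d\,\|V\|_\infty$ for all $V$, where $M_hV=\sum_{x'}M_h(x')V(x')$.

**Example 2.3 (Tossing a coin for sides).** Take any zero-sum MG, duplicating actions if necessary so that the two action sets coincide. Before each episode, draw a fair sign $s$ and append it to the state. The learner takes the first side if $s=1$ and the second side otherwise. The resulting game is symmetric under $\sigma(x,s)=(x,-s)$. If the original game is linear, the new one is linear in dimension $2d$, with features $(\varphi(x,a,b),0)$ for $s=1$ and $(0,\varphi(x,b,a))$ for $s=-1$.

**Odd features.** Let $\psi(z)=(\varphi(z)-\varphi(\sigma z))/2$. This map is odd and satisfies $\|\psi(z)\|_2\le1$. Every odd $f$ equals $(f-f\circ\sigma)/2$, so for odd $V$ we have

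$$r_h(z)=\psi(z)^\top w_h,\qquad P_hV(z)=\psi(z)^\top M_hV. \tag{2}$$

We write $\theta_h(V)=w_h+M_hV$.

### 2.2 Playing against an arbitrary opponent

The game is played for $K\ge2$ episodes. At step $h$ of episode $k$, both players see $X_h^k$ and simultaneously choose $A_h^k$ and $B_h^k$. The learner then observes $B_h^k$, its reward $R_h^k$ and the next state. The opponent may know the game, the learner's algorithm and the entire past. With $Z_h^k=(X_h^k,A_h^k,B_h^k)$, the Nash regret in a symmetric game is

$$\mathrm{NR}(K)=-\,\mathbb E\sum_{k=1}^K\sum_{h=1}^H r_h(Z_h^k).$$

Both of our algorithms rely on the following lemma. Its error terms are signed, so they can cancel.

**Lemma 2.4.** Under Assumption 2.1, suppose that before episode $k$ the learner selects bounded odd functions $Q_h^k$ and then plays their maximin strategies. Let $V_h^k=\operatorname{val}Q_h^k$ and $V^k_{H+1}=0$. Then

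$$\mathrm{NR}(K)\le\mathbb E\sum_{k,h}e_h^k,\qquad e_h^k:=\big(Q_h^k-r_h-P_hV_{h+1}^k\big)(Z_h^k).$$

## 3 Main result for general model classes

In this section we do not assume linearity. Randomized rounding lets us take rewards in $\{-1,1\}$. An *outcome kernel* $m(\cdot|z)$ is a distribution of the outcome $o=(R,x')$. At the last step, the outcome is the reward alone. The learner knows classes $\mathcal M_h$ that contain the true kernels $m_h^\star$. The mean rewards and transitions of all their members satisfy (1).

We set $\Gamma_h=\log|\mathcal M_h|$ if $\mathcal M_h$ is finite, and $\Gamma_h=1+p_h\log(K+1)$ if it is compact and convex with dimension $p_h$.

**Algorithm 1: Biased posterior.** Let $q_h^1$ be uniform on $\mathcal M_h$. In episode $k$:

1. Solve the game with kernels $\mathbb E_{m\sim q_h^k}[m]$ by backward induction, obtaining $Q_h^k$ and $V_h^k$.
2. Play the maximin strategies and observe the outcomes $O_h^k$.
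3. With $f_h^k(m)=\mathbb E_{(R,x')\sim m(\cdot|Z_h^k)}[R+V_{h+1}^k(x')]$, update

$$q_h^{k+1}(m)\propto q_h^k(m)\sqrt{m(O_h^k|Z_h^k)}\;e^{-f_h^k(m)/(4H)}.$$

The last factor lowers the estimated value of what has just happened. By symmetry, it raises the estimated value of doing what the opponent has just done.

**Theorem 3.1 (Main result: general classes).** Under Assumption 2.1, against every opponent, Algorithm 1 satisfies $\mathrm{NR}(K)\le4H\sum_{h=1}^H\Gamma_h$.

**What does this give for one-step games?** Symmetric $n\times n$ matrix games form a convex class of dimension $n(n-1)/2$. Their Nash regret under bandit feedback is therefore at most $2n^2\log(K+1)+4$. For linear games with $H=1$, the kernels $m(\pm1|z)=(1\pm\psi(z)^\top w)/2$ form a convex class of dimension at most $d$. Hence

$$\mathrm{NR}(K)\le4d\log(K+1)+4. \tag{3}$$

> **Take Away:** In a symmetric game, a small model class is enough for small Nash regret. No condition that makes exploration tractable is required.

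**Do linear MGs need a different algorithm?** For $H>1$, the class of linear kernels can have dimension of order $d|\mathcal X|$. Both the regret bound and the running time of Algorithm 1 then depend on the number of states. The next section removes this dependence.

## 4 Symmetric linear MGs

### 4.1 The algorithm: LSVI-BALANCE

Our algorithm is a form of least-squares value iteration (LSVI). Each episode has two phases.

- **Planning phase:** We run value iteration with a synthetic reward in place of the optimistic bonus. This reward is odd, so Lemma 2.4 applies.
- **Balancing phase:** We move the synthetic reward against the features just visited.

We state the guarantee first and describe the phases afterwards. Let $\iota=\log(2dHK)$.

**Theorem 4.1 (Main result: linear case).** Under Assumptions 2.1 and 2.2, against every opponent, Algorithm 2 satisfies

$$\mathrm{NR}(K)\le C\,d^3H^3\iota^4$$

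for an absolute constant $C$. Given access to $\varphi$ and $\sigma$, its running time is polynomial in $d,H,K$ and $|\mathcal A|$.

For comparison, optimistic value iteration guarantees $\widetilde O(\sqrt{d^3H^4K})$ under the same feedback (Xie et al., 2020).

> **Take Away:** In any zero-sum linear MG with sides chosen by a coin, a learner that starts with only the features loses a polylogarithmic amount, in expectation, to an opponent who knows the whole game.

**The planning phase.** Write $\psi_h^k=\psi(Z_h^k)$. The first $n$ episodes define

$$\Lambda_{h,n}=I+\sum_{i\le n}\psi_h^i(\psi_h^i)^\top,\qquad \hat\theta_{h,n}(V)=\Lambda_{h,n}^{-1}\sum_{i\le n}\psi_h^i\big(R_h^i+V(X_{h+1}^i)\big).$$

We sort triples into levels according to how well these data cover them. Let $L=\lceil\log_4K\rceil$. Let $\bar\Lambda_{h,n}$ be $\Lambda_{h,n}$ with its entries rounded, symmetrically, to the nearest multiple of $1/d$. The *level* $\ell_{h,n}(z)$ is the largest $\ell\in\{1,\dots,L\}$ such that

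$$2\|\psi(z)\|_{\bar\Lambda_{h,n}^{-1}}\le2^{-\ell},$$

and is $0$ if there is none. Rounding ensures that only finitely many level functions can occur.

Let $\rho=C_0d\iota$ for a sufficiently large absolute constant $C_0$. Set $G_{H+1}=0$ and

$$G_h=\Big(1+\frac1H\Big)(2+G_{h+1}),\qquad \beta_h=\rho(2+G_{h+1}),\qquad \kappa_\ell=\min\Big\{1,\frac{1+1/H}{1+2\rho2^{-\ell}}\Big\}.$$

Here $G_h\le2eH\le6H$ will bound the values, and $\beta_h\le6\rho H$ will bound the regression error. The factor $\kappa_\ell$ shrinks predictions at poorly covered triples.

**The balancing phase.** Each step and level has its own vector $\xi_{h,\ell}$, which defines the synthetic reward $\beta_h\psi(z)^\top\xi_{h,\ell}$ on that level.

**Algorithm 2: LSVI-BALANCE.** Initialize $n_h=0$ and $\xi_{h,\ell}=0$ for all $h,\ell$. In episode $k$:

1. *Plan.* Set $V_{H+1}^k=0$. For $h=H,\dots,1$, writing $\ell=\ell_{h,n_h}(z)$, define
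$$Q_h^k(z)=\operatorname{clip}_{[-6H,6H]}\Big(\kappa_\ell\,\psi(z)^\top\big(\hat\theta_{h,n_h}(V_{h+1}^k)+\beta_h\xi_{h,\ell}\big)\Big),\qquad V_h^k=\operatorname{val}Q_h^k.$$
2. *Play* the maximin strategies of $Q_1^k,\dots,Q_H^k$.
3. *Balance.* For each $h$, with $\Lambda=\Lambda_{h,n_h}$ and $\ell=\ell_{h,n_h}(Z_h^k)$, set
$$\xi'=\xi_{h,\ell}-\Lambda^{-1}\psi_h^k,\qquad \xi_{h,\ell}\leftarrow\xi'/\max\{1,\|\xi'\|_\Lambda\}.$$
4. *Refresh.* For each $h$ such that $\sum_{i=n_h+1}^k\|\psi_h^i\|^2_{\Lambda_{h,n_h}^{-1}}\ge1$, set $n_h\leftarrow k$ and reset all $\xi_{h,\ell}$ to zero.

Since $z$ and $\sigma z$ have the same level, each $Q_h^k$ is odd. Values are needed only at visited states, so one episode requires solving $O(HK)$ matrix games. We call the episodes between two refreshes of step $h$ an *epoch* of that step.

### 4.2 Analysis sketch

As long as no rescaling has occurred in an epoch, $\xi_{h,\ell}=-\Lambda^{-1}\sum_i\psi_h^i$, where the sum runs over that epoch's visits to level $\ell$. Thus $\|\xi_{h,\ell}\|_\Lambda=\|\sum_i\psi_h^i\|_{\Lambda^{-1}}$ is an empirical counterpart of the feature concentrability of Viano et al. (2026). It is paired with the regression error

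$$u_{h,n}(V)=\theta_h(V)-\hat\theta_{h,n}(V).$$

We first bound this error and its sensitivity to $V$. Appendix E defines a fixed class $\mathcal V$ of odd functions that contains $0$ and every $V_h^k$.

**Lemma 4.2.** There is an event $\mathcal E$ of probability at least $1-1/K$ on which, for all $h$, all $0\le n\le K$ and all $V,V'\in\mathcal V$,

$$\|u_{h,n}(0)\|_{\Lambda_{h,n}}\le\rho,\qquad \|u_{h,n}(V)-u_{h,n}(V')\|_{\Lambda_{h,n}}\le\rho\big(\|V-V'\|_\infty+1/K\big).$$

The next lemma is our balancing argument at the level of features. It shows that the errors cancel, up to the total movement of the value functions. Let $N=1+d\log_2(1+K)$ and

$$D_h^k=\|V_h^{k+1}-V_h^k\|_\infty,\qquad D_h=\sum_{k<K}D_h^k.$$

**Lemma 4.3.** On $\mathcal E$, for every $h$,

$$\sum_{k=1}^Ke_h^k\le(L+1)\big(9\rho HN+2\rho(D_{h+1}+1)\big)+390\rho^2H^2N.$$

It remains to bound the movement, and this is the purpose of the levels. With a single vector $\xi$, a visit with $\|\psi\|_{\Lambda^{-1}}=s$ could change a poorly covered action value by order $\beta_hs$. These changes could add up to order $\sqrt K$. With levels, the visit affects only triples of comparable coverage. The change is then of order $\beta_hs^2$, and the sum of the squares is logarithmic.

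**Lemma 4.4.** On $\mathcal E$, we have $D_h\le1100\rho H^2N$ for every $h$.

Theorem 4.1 follows by inserting Lemma 4.4 into Lemma 4.3 and applying Lemma 2.4. The same bound holds if the players alternate sides, as shown in Appendix E.4.

### 4.3 Beyond games: learning with demonstrations

The theorem also has a consequence for a single agent. A linear MDP is a linear MG in which the second player's action has no effect. Let $J(\pi)$ denote the expected return of a policy.

**Corollary 4.5.** Consider a linear MDP and any demonstrator $\pi_{\mathrm E}$, possibly suboptimal or history-dependent. There is a polynomial-time algorithm that uses $K$ trajectories with rewards, each generated by itself or by $\pi_{\mathrm E}$, and returns $\pi_{\mathrm{out}}$ with

$$\mathbb E\big[J(\pi_{\mathrm E})-J(\pi_{\mathrm{out}})\big]=O(d^3H^3\iota^4/K).$$

Matching the demonstrator to expected accuracy $\varepsilon$ therefore takes $\widetilde O(d^3H^3/\varepsilon)$ trajectories. No policy class containing $\pi_{\mathrm E}$ is needed.

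## 5 Lower bounds

We now show that the regret must grow with $K$, and that reward observations are essential.

**Theorem 5.1.** Let $d\ge4$ and $S=d-2$. For every learner there are a game satisfying Assumptions 2.1 and 2.2 and an opponent such that

$$\mathrm{NR}(K)\ge\frac{SH}{10}\log\Big(1+\frac K{80S}\Big).$$

If the learner does not observe rewards and $K\ge S$, the right-hand side can be replaced by $H\sqrt{SK}/800$.

Together with (3), this gives the minimax rate $\Theta(d\log K)$ for $H=1$ and $K\ge d^2$.

## 6 Conclusion

We have shown that the worst-case Nash regret of symmetric linear Markov games is polylogarithmic in the number of episodes (Theorem 4.1) and at least logarithmic (Theorem 5.1). For finite model classes it is bounded (Theorem 3.1). Our linear bounds match for one-step games. For longer horizons they leave a gap in the powers of $d$, $H$ and $\log K$, which we discuss in Appendix C.

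## Contents of Appendix

- Appendix A lists the notation used in the proofs for the linear case.
- Appendices B and C discuss related work and open directions.
- Appendices D, E and F contain the proofs.
- Appendix G states two published inequalities that we use.

## A Notation

When a step $h$ and an episode $k$ are fixed, the variables of Algorithm 2 take their values at the start of that episode.

| Notation | Description |
|---|---|
| $\lVert v\rVert_\Lambda$ | $\sqrt{v^\top\Lambda v}$ |
| $\Lambda$ and $\ell(z)$ | $\Lambda_{h,n_h}$ and $\ell_{h,n_h}(z)$ |
| $\xi_\ell^k$ | the vector $\xi_{h,\ell}$ |
| $\theta^k$ and $u^k$ | $\theta_h(V_{h+1}^k)$ and $u_{h,n_h}(V_{h+1}^k)$ |
| $c^k$ | $2^{-\ell(Z_h^k)}$ |

## B Related Works

**Nash regret.** Bounds of order $\sqrt K$ are known for matrix games (O'Donoghue et al., 2021), linear and linear mixture games (Xie et al., 2020; Chen et al., 2022), and general function classes (Jin et al., 2022). Liu et al. (2026) obtain this rate without observing the opponent's actions. These results do not need symmetry. The logarithmic bounds of Maiti et al. (2023) and Ito et al. (2026) concern games without state transitions and depend on the instance. Ours hold uniformly over the symmetric class.

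**Symmetric games.** Feldman et al. (2010) introduced the copycat strategy, which loses $O(n\sqrt K)$ in a symmetric $n\times n$ game without observing payoffs. Ablin & Cohen (2025) extend it to Markov games through online gradient descent on a virtual payoff function, and state a $\sqrt K$ lower bound on the absolute total payoff. Our balancing update is a preconditioned form of theirs, applied to the regression error. Their symmetry notions reduce to games in which every state has value zero, so the dynamics need not be learned. Assumption 2.1 allows states of nonzero value and is closer to the symmetries of Zinkevich & Balch (2001). Neither class contains the other.

**Imitation learning.** Our balancing argument resembles the combination in Viano et al. (2026) of a change of measure through aggregated features with a synthetic reward that controls them. Norms of expected features appear earlier in offline RL (Zanette et al., 2021). Rates of order $1/K$, up to logarithms, are known for tabular imitation (Rajaraman et al., 2020). Closest to Corollary 4.5, Tiapkin et al. (2024) accelerate RL with demonstrations from a near-optimal expert, assumed in the linear case to lie in a parametric class. We need neither condition, but our demonstrations include rewards.

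**Other techniques.** Algorithm 1 is related to reward-biased likelihood methods (Kumar & Becker, 1982; Zhang, 2022), with the bias directed against the observed play. Its analysis for convex classes uses the volume argument of Blum & Kalai (1999). Algorithm 2 uses dyadic uncertainty levels (Auer, 2002), determinant doubling (Abbasi-Yadkori et al., 2011) and feature contraction (Cassel & Rosenberg, 2024). Lemma 4.2 adapts the covering argument of Jin et al. (2020), and Lemma 4.3 uses the moving-comparator argument of Zinkevich (2003).

## C Future Directions

**Optimal polynomial factors.** For general $H$, our upper bound scales with $d^3H^3$ and our lower bound with $dH$. We do not know the correct dependence, or whether a single logarithm suffices independently of $|\mathcal X|$.

**Fixed sides.** Our results do not give instance-dependent rates for an asymmetric game in which the learner always takes the same side.

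## D Proofs for Sections 2 and 3

### D.1 Proof of Lemma 2.4

Given the past, the learner's action is independent of the opponent's current action. The maximin property therefore gives $\mathbb E\,Q_h^k(Z_h^k)\ge\mathbb E\,V_h^k(X_h^k)$. Since $V_{h+1}^k$ is fixed before the episode, we also have $\mathbb E\,P_hV_{h+1}^k(Z_h^k)=\mathbb E\,V_{h+1}^k(X_{h+1}^k)$. Summing the definition of $e_h^k$ over $h$ and telescoping yields

$$-\mathbb E\sum_hr_h(Z_h^k)\le\mathbb E\sum_he_h^k-\mathbb E\,V_1^k(X_1^k). \tag{4}$$

The last term is zero because $V_1^k$ is odd and $X_1^k$ is a fresh draw from the symmetric distribution $\nu_1$. ∎

### D.2 Proof of Theorem 3.1

Condition (1) is preserved by mixtures, so the functions $Q_h^k$ are odd. By Lemma 2.4, it suffices to prove $\mathbb E\sum_ke_h^k\le4H\Gamma_h$ for each $h$. Fix $h$ and drop it from the notation. Define

$$y_k(m)=\frac{f^k(m)-f^k(m^\star)}{4H},\qquad Y_k=\mathbb E_{m\sim q^k}\left[\sqrt{\frac{m(O^k|Z^k)}{m^\star(O^k|Z^k)}}\;e^{-y_k(m)}\right].$$

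Then $e^k=4H\,\mathbb E_{m\sim q^k}[y_k(m)]$. Let $t_k(m)=\frac12\|m(\cdot|Z^k)-m^\star(\cdot|Z^k)\|_1$. Since $|R+V_{h+1}^k(x')|\le H$, we have $|y_k(m)|\le t_k(m)/2\le1/2$.

*Upper bound on the normalizers.* Le Cam's inequality gives

$$\sum_o\sqrt{m(o|Z^k)\,m^\star(o|Z^k)}\le\sqrt{1-t_k(m)^2}\le e^{-2y_k(m)^2}.$$

Moreover, $e^{-y-2y^2}\le1-y$ for $|y|\le1/2$. Conditionally on the past and on $Z^k$, the mean of $Y_k$ is thus at most $1-\mathbb E_{m\sim q^k}[y_k(m)]$. Using $\log Y\le Y-1$, we obtain

$$\mathbb E\sum_ke^k\le-4H\,\mathbb E\log\prod_kY_k.$$

*Lower bound on their product.* By the update rule,

$$\prod_kY_k=\mathbb E_{m\sim q^1}\prod_k\sqrt{\frac{m(O^k|Z^k)}{m^\star(O^k|Z^k)}}\;e^{-y_k(m)}.$$

For a finite class, the term $m=m^\star$ contributes $1/|\mathcal M|$.

For a convex class of dimension $p$, let $\alpha=1/(K+1)$. The set $(1-\alpha)m^\star+\alpha\mathcal M$ has prior mass $\alpha^p$. On this set every likelihood ratio is at least $1-\alpha$, and $y_k\le\alpha/2$. The product is therefore at least $\alpha^p(1-\alpha)^{K/2}e^{-\alpha K/2}\ge\alpha^p/e$.

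In both cases $\log\prod_kY_k\ge-\Gamma$, which completes the proof. ∎

## E Proofs for Section 4

We begin with the deterministic properties of levels and epochs.

**Lemma E.1.** Each step has at most $N$ epochs, and within each epoch $\sum_k\|\psi_h^k\|_{\Lambda^{-1}}^2\le2$. Moreover,

$$\|\psi(z)\|_{\Lambda^{-1}}\le2^{-\ell(z)}\quad\text{for all }z,\qquad \sum_{k=1}^K(c^k)^2\le65N.$$

*Proof.* For positive semidefinite $F$ we have $\det(I+F)\ge1+\operatorname{tr}F$. Each refresh therefore at least doubles $\det\Lambda$, which lies between $1$ and $(1+K)^d$. This bounds the number of epochs. Within an epoch, the sum is below one before its last term, and the last term is at most one.

Rounding changes $\Lambda$ by at most $1/2$ in operator norm. Since $\Lambda\succeq I$, it follows that $\Lambda/2\preceq\bar\Lambda\preceq3\Lambda/2$. With $s=\|\psi(z)\|_{\Lambda^{-1}}\le1$, this gives

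$$s\le2\|\psi(z)\|_{\bar\Lambda^{-1}}\le2\sqrt2\,s.$$

The first inequality, together with $s\le1$, implies $s\le2^{-\ell(z)}$. If $\ell(z)<L$, the second implies $2^{-\ell(z)-1}<2\sqrt2s$. If $\ell(z)=L$, then $4^{-\ell(z)}\le1/K$. In all cases $4^{-\ell(z)}\le32s^2+1/K$. Summing over episodes gives $\sum_k(c^k)^2\le64N+1\le65N$. ∎

### E.1 Proof of Lemma 4.2

*The value class.* Let $\mathcal V$ consist of all functions $\operatorname{val}Q$ with

$$Q(z)=\operatorname{clip}_{[-6H,6H]}\big(\psi(z)^\top\vartheta_{\ell(z)}\big),\qquad \|\vartheta_0\|_2,\dots,\|\vartheta_L\|_2\le19HK.$$

Here $\ell(\cdot)$ is the level function of any positive definite matrix $\bar\Lambda$ whose entries are multiples of $1/d$ in $[-K-1,K+1]$. There are at most $(5dK)^{d^2}$ such matrices. All members of $\mathcal V$ are odd, and $0\in\mathcal V$.

Every $V_h^k$ belongs to $\mathcal V$. Indeed, $\|\hat\theta_{h,n}(V_{h+1}^k)\|_2\le7HK$, while $\|\xi_{h,\ell}\|_2\le1$ and $\kappa_\ell\beta_h\le6H2^\ell\le12HK$.

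Let $\epsilon=1/(6K^2)$. Covering each parameter ball at radius $\epsilon$ gives an $\epsilon$-net $\mathcal N\subset\mathcal V$ in the supremum norm, with

$$\log|\mathcal N|\le d^2\log(5dK)+d(L+1)\log(1+228HK^3)=O(d^2\iota^2).$$

*Concentration.* For a function $W$ on states, put

$$\zeta_{h,n}(W)=\sum_{i\le n}\psi_h^i\big(W(X_{h+1}^i)-P_hW(Z_h^i)\big).$$

At each step, apply Lemma G.1 to the reward noise and to every difference of two members of $\mathcal N$. Let

$$\rho_0^2=d\log(1+K)+2\log\big(HK(|\mathcal N|^2+1)\big).$$

A union bound gives an event $\mathcal E$ of probability at least $1-1/K$. On it, for all $h,n$ and all such differences $\widetilde W$,

$$\Big\|\sum_{i\le n}\psi_h^i\big(R_h^i-r_h(Z_h^i)\big)\Big\|_{\Lambda_{h,n}^{-1}}\le\rho_0,\qquad \|\zeta_{h,n}(\widetilde W)\|_{\Lambda_{h,n}^{-1}}\le\rho_0\|\widetilde W\|_\infty.$$

We choose $C_0$ so that $\rho\ge\sqrt d+\rho_0$.

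*The two bounds.* Write $\Lambda=\Lambda_{h,n}$ and $W=V-V'$. Since $W$ is odd, (2) gives

$$u_{h,n}(0)=\Lambda^{-1}\Big(w_h-\sum_{i\le n}\psi_h^i\big(R_h^i-r_h(Z_h^i)\big)\Big),$$

$$u_{h,n}(V)-u_{h,n}(V')=\Lambda^{-1}\big(M_hW-\zeta_{h,n}(W)\big).$$

The first identity yields $\|u_{h,n}(0)\|_\Lambda\le\sqrt d+\rho_0\le\rho$.

For the second, choose a difference $\widetilde W$ of net points with $\|W-\widetilde W\|_\infty\le2\epsilon$. For any scalars $g_i$, we have $\|\sum_{i\le n}g_i\psi_h^i\|_{\Lambda^{-1}}\le\|g\|_2$. Hence $\|\zeta_{h,n}(W-\widetilde W)\|_{\Lambda^{-1}}\le4\epsilon\sqrt K$, and

$$\|u_{h,n}(V)-u_{h,n}(V')\|_\Lambda\le\sqrt d\,\|W\|_\infty+\rho_0(\|W\|_\infty+2\epsilon)+4\epsilon\sqrt K\le\rho\big(\|W\|_\infty+1/K\big).\qquad∎$$

### E.2 Proof of Lemma 4.3

We first check that clipping is inactive, so that it cannot interfere with cancellation.

**Lemma E.2.** On $\mathcal E$, for all $h$ and $k$, we have $\|V_h^k\|_\infty\le G_h$, $\|u^k\|_\Lambda\le\beta_h$ and

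$$Q_h^k(z)=\kappa_{\ell(z)}\,\psi(z)^\top\big(\theta^k-u^k+\beta_h\xi_{\ell(z)}^k\big). \tag{5}$$

*Proof.* We use backward induction on $h$. If $\|V_{h+1}^k\|_\infty\le G_{h+1}$, then Lemma 4.2 with $V'=0$ gives $\|u^k\|_\Lambda\le\rho(2+G_{h+1})=\beta_h$. By (2), $|\psi(z)^\top\theta^k|\le1+G_{h+1}$. Lemma E.1 and $\|\xi_\ell^k\|_\Lambda\le1$ now bound the right-hand side of (5), in absolute value, by

$$\kappa_\ell\big(1+G_{h+1}+2\beta_h2^{-\ell}\big)\le\kappa_\ell(1+2\rho2^{-\ell})(2+G_{h+1})\le G_h,$$

where $\ell=\ell(z)$. As $G_h\le6H$, clipping has no effect, and $\|V_h^k\|_\infty\le G_h$. ∎

Now fix $h$ and work on $\mathcal E$. By (2) and (5), with $\ell=\ell(Z_h^k)$,

$$e_h^k=\kappa_\ell\langle\psi_h^k,\beta_h\xi_\ell^k-u^k\rangle-(1-\kappa_\ell)\langle\psi_h^k,\theta^k\rangle. \tag{6}$$

*The shrinkage term.* The definition of $\kappa_\ell$ and the AM–GM inequality give

$$1-\kappa_\ell\le\max\{0,\,2\rho c^k-1/H\}\le H\rho^2(c^k)^2.$$

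Since $|\langle\psi_h^k,\theta^k\rangle|\le6H$, Lemma E.1 shows that the second term of (6) contributes at most $390\rho^2H^2N$ in total.

*The balancing term.* Fix an epoch and a level $\ell$. Let $k_1<\dots<k_t$ be the episodes of the epoch that visit this level. Write $\psi_j=\psi_h^{k_j}$ and $v_j=u^{k_j}/\beta_h$. Let $\xi_j$ and $\xi_{j+1}$ be the level's vector before and after its $j$th balancing update. Then $\xi_1=0$, and all $\xi_j$ and $v_j$ lie in the unit ball of $\|\cdot\|_\Lambda$.

The rescaling in Algorithm 2 is the projection onto that ball in the same norm. Therefore

$$\|\xi_{j+1}-v_j\|_\Lambda^2\le\|\xi_j-v_j\|_\Lambda^2-2\langle\psi_j,\xi_j-v_j\rangle+\|\psi_j\|_{\Lambda^{-1}}^2.$$

Because the ball has diameter two, for $j<t$ we also have

$$\|\xi_{j+1}-v_{j+1}\|_\Lambda^2\le\|\xi_{j+1}-v_j\|_\Lambda^2+4\|v_{j+1}-v_j\|_\Lambda.$$

We sum these inequalities and use $\|v_1\|_\Lambda\le1$ and $\sum_j\|\psi_j\|^2_{\Lambda^{-1}}\le2$. After multiplying by $\beta_h/2$, we get

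$$\sum_j\langle\psi_j,\beta_h\xi_j-u^{k_j}\rangle\le\tfrac32\beta_h+2\sum_{j<t}\|u^{k_{j+1}}-u^{k_j}\|_\Lambda\le9\rho H+2\rho\sum_{k_1\le k<k_t}\Big(D_{h+1}^k+\frac1K\Big).$$

The last step uses Lemma 4.2 and the fact that $n_h$ is constant within the epoch.

The right-hand side is nonnegative, so it remains an upper bound when the left-hand side is multiplied by $\kappa_\ell\in(0,1]$. Summing over at most $N$ epochs and $L+1$ levels bounds the first term of (6) by $(L+1)(9\rho HN+2\rho(D_{h+1}+1))$. ∎

### E.3 Proof of Lemma 4.4

Fix $h$ and $k<K$, and work on $\mathcal E$. If step $h$ is refreshed after episode $k$, we use $D_h^k\le12H$.

Otherwise, the regression data and the level function are the same in episodes $k$ and $k+1$. For $z$ at level $\ell$, equations (2) and (5) give

$$Q_h^{k+1}(z)-Q_h^k(z)=\kappa_\ell\Big[P_h(V_{h+1}^{k+1}-V_{h+1}^k)(z)-\psi(z)^\top(u^{k+1}-u^k)\Big]+\kappa_\ell\beta_h\,\psi(z)^\top(\xi_\ell^{k+1}-\xi_\ell^k).$$

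By Lemmas 4.2 and E.1, the first term has absolute value at most

$$\kappa_\ell(1+\rho2^{-\ell})\big(D_{h+1}^k+1/K\big)\le(1+1/H)\big(D_{h+1}^k+1/K\big).$$

The second term vanishes unless $z$ has the same level as $Z_h^k$. In that case $\|\psi(z)\|_{\Lambda^{-1}}\le c^k$. Projection is nonexpansive, so $\|\xi_\ell^{k+1}-\xi_\ell^k\|_\Lambda\le\|\psi_h^k\|_{\Lambda^{-1}}\le c^k$. The second term is thus at most $6\rho H(c^k)^2$ in absolute value.

Since $\operatorname{val}$ is 1-Lipschitz, the sum of these two bounds also bounds $D_h^k$. Summing over $k$ and applying Lemma E.1 gives

$$D_h\le(1+1/H)(D_{h+1}+1)+390\rho HN+12HN\le(1+1/H)D_{h+1}+404\rho HN.$$

As $D_{H+1}=0$, we conclude that $D_h\le404e\,\rho H^2N\le1100\rho H^2N$. ∎

### E.4 Proof of Theorem 4.1

On $\mathcal E$, Lemmas 4.3 and 4.4 give $\sum_{k,h}e_h^k\le C_1(L+1)\rho^2H^3N$ for an absolute constant $C_1$. Outside $\mathcal E$, clipping ensures $|e_h^k|\le13H$, so this case contributes at most $13H^2$ in expectation. We have $L=O(\iota)$, $\rho=O(d\iota)$ and $N=O(d\iota)$. Lemma 2.4 now yields $\mathrm{NR}(K)\le Cd^3H^3\iota^4$. ∎

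**Alternating sides.** Suppose instead that $K$ is even and $X_1^{2j}=\sigma X_1^{2j-1}$ for each $j$. Only the last term of (4) changes. By oddness,

$$-\sum_kV_1^k(X_1^k)=\sum_j\big(V_1^{2j}-V_1^{2j-1}\big)(X_1^{2j-1})\le D_1.$$

Lemma 4.4 and the trivial bound $D_1\le12HK$ give $\mathbb E D_1\le1100\rho H^2N+12H$. The same regret bound therefore holds.

### E.5 Proof of Corollary 4.5

Apply Example 2.3 to the MDP and run Algorithm 2. When $s=1$, the learner controls the MDP with a policy $\pi^k$ that is determined before the coin toss. When $s=-1$, the opponent controls it with $\pi_{\mathrm E}$. Such an episode can be simulated from one demonstration by negating its rewards, since the learner's actions have no effect.

The learner's expected payoff in episode $k$ is $\frac12\mathbb E[J(\pi^k)-J(\pi_{\mathrm E})]$. Drawing $\pi_{\mathrm{out}}$ uniformly from $\pi^1,\dots,\pi^K$ therefore gives an expected gap of $2\,\mathrm{NR}(K)/K$. ∎

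## F Proof of Theorem 5.1

*The games.* There are $S$ states, and $\sigma$ is the identity. Every state, including the initial one, is drawn uniformly and independently of the past. The action set is $\{-1,1\}^2$. Given parameters $\gamma_{x,h}\in[-1/4,1/4]$, the reward takes values in $\{-1,1\}$ with mean

$$r_h(x,a,b)=\tfrac15\big[(b_1-\gamma_{x,h})a_2-(a_1-\gamma_{x,h})b_2\big]\in[-1/2,1/2].$$

Assumption 2.1 holds. Assumption 2.2 holds in dimension $d=S+2\ge4$ with

$$\varphi(x,a,b)=\Big(\frac12,\ \frac{b_1a_2-a_1b_2}4,\ \frac{b_2-a_2}4\,\mathbf e_x\Big),\qquad w_h=\Big(0,\frac45,\frac45\gamma_{\cdot,h}\Big),\qquad M_h(x')=\Big(\frac2S,0,\dots,0\Big),$$

where $\mathbf e_x$ is a standard basis vector of $\mathbb R^S$. We draw the parameters independently with density $p(\gamma)=4\cos^2(2\pi\gamma)$. Its information is $\int(p')^2/p=16\pi^2<158$.

*The opponent.* Fix $\lambda\in(0,1]$. At state $x$ and step $h$, write $\gamma=\gamma_{x,h}$, and let $\bar\gamma$ be its posterior mean given the learner's observations so far. The opponent draws two independent signs with means

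$$\mathbb E\,b_1=\bar\gamma,\qquad \mathbb E\,b_2=\lambda(\bar\gamma-\gamma).$$

Both means lie in $[-1/2,1/2]$. This rule is defined recursively in time, and $\bar\gamma$ is a fixed function of the observed history.

Given that history, the learner's action is independent of $(\gamma,b)$. Both $b_1-\gamma$ and $b_2$ have conditional mean zero. Hence, whatever the learner plays, its conditional expected reward is

$$\tfrac15\,\mathbb E[\gamma b_2\mid\text{history}]=-\tfrac\lambda5\,\mathbb E\big[(\gamma-\bar\gamma)^2\mid\text{history}\big]. \tag{7}$$

*The learner's information.* Fix $(x,h)$ and condition on all other parameters. The likelihood of the history depends on $\gamma_{x,h}$ only through $b_2$ and the reward at visits to $(x,h)$. A sign with mean $\mu(\gamma)$ has Fisher information $\mu'(\gamma)^2/(1-\mu(\gamma)^2)$. At each visit, $b_2$ therefore contributes at most $4\lambda^2/3$, and the reward contributes at most $16/75$.

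These contributions add, because the score is a sum of martingale differences. Before episode $k$, the expected number of visits is $(k-1)/S$.

*Observed rewards.* Take $\lambda=1$. The information available at step $h$ of episode $k$ is at most $2(k-1)/S$. By Lemma G.2, the mean squared error of $\bar\gamma_{x,h}$ is at least $1/(160+2(k-1)/S)$ for every $x$. The current state is independent of the parameters and of the earlier history. Thus (7) shows that the regret, averaged over the prior, is at least

$$\frac H5\sum_{k=1}^K\frac1{160+2(k-1)/S}\ge\frac{SH}{10}\log\Big(1+\frac K{80S}\Big).$$

*Hidden rewards.* Take $\lambda=\sqrt{S/K}$. The total information is at most $4/3$, so the mean squared error is always at least $1/160$. By (7), the average regret is at least $HK\lambda/800=H\sqrt{SK}/800$.

In each case, some fixed choice of the parameters attains at least the average. ∎

## G Technical Lemmas

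**Lemma G.1 (Abbasi-Yadkori et al., 2011, Theorem 1, specialized).** Let $\psi^i\in\mathbb R^d$ be predictable with $\|\psi^i\|_2\le1$. Let $g_i$ be martingale differences, each of which conditionally lies in an interval of length $2G$. Set $\Lambda_n=I+\sum_{i\le n}\psi^i(\psi^i)^\top$. With probability at least $1-\delta$, for all $n\le K$,

$$\Big\|\sum_{i\le n}g_i\psi^i\Big\|_{\Lambda_n^{-1}}^2\le G^2\big(d\log(1+K)+2\log(1/\delta)\big).$$

**Lemma G.2 (van Trees inequality; Gill & Levit, 1995).** Let $\gamma$ have a continuously differentiable density $p$ on a compact interval, vanishing at its endpoints. Let an observation have a fixed finite support, with probabilities that are continuously differentiable in $\gamma$ and with Fisher information $I(\gamma)$. Then every estimator $\hat\gamma$ satisfies

$$\mathbb E(\hat\gamma-\gamma)^2\ge\frac1{\mathbb E\,I(\gamma)+\int(p')^2/p}.$$
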